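# NORMAL-THEORY SELECTION GUARANTEES AT THE CENTRAL-LIMIT COST FOR MARTINGALE AND REGENERATIVE OUTPUT WITH KNOWN TAIL BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most ranking and selection (R&S) procedures are proved correct only for independent normal samples, which simulations rarely produce. We give a randomized procedure that manufactures such samples from raw output without knowing its distribution. It covers two models. The first is bounded, possibly dependent output with a constant conditional mean and a known bound on the conditional variance. The second is i.i.d. replications or regenerative cycles with unknown variance, under a known uniform square-integrability bound. A pilot stage succeeds with probability at least $1-\beta$. Given its success, the manufactured samples are exactly normal and independent, however many are drawn. Their means are exact for bounded output, and otherwise are within a chosen distance $b$ of the true means. Each unit-variance sample then costs at most $\sigma^2+\varepsilon$ units of simulation in expectation, where $\sigma^2$ is the variance parameter. With $k$ systems, the start-up cost per system is logarithmic in $k/\beta$ and is $o(b^{-2})$. Every normal-theory procedure therefore keeps its probably approximately correct (PAC) guarantee, up to $\beta$ in confidence and $2b$ in tolerance.

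## 1 INTRODUCTION

An R&S procedure simulates finitely many systems and selects one of them, with a statistical guarantee on its mean. Many of the best-known procedures assume that the samples are independent and normal (Bechhofer 1954, Paulson 1964, Kim and Nelson 2001, Frazier 2014). The Envelope Procedure (EP) of Ma and Henderson (2017) also assumes known variances. In relating their work to best-arm identification, where outputs are taken to be bounded or sub-Gaussian, Ma and Henderson remark that the two problems are similar in essence. We ask whether this similarity is a theorem. Can an *arbitrary* normal-theory procedure be run on non-normal output, keeping its finite-sample guarantee, at the cost that the central limit theorem suggests?

The literature treats non-normal output in two ways. The first keeps the normal-theory procedure and proves that it is valid asymptotically, as the tolerance $\delta$ tends to zero with the number of systems fixed (Kim and Nelson 2006, Toscano-Palmerin and Frazier 2015). This retains efficiency but gives no guarantee at any particular $\delta$. The second builds new procedures from concentration inequalities (Even-Dar, Mannor, and Mansour 2002, Jamieson et al. 2014, Howard et al. 2021). This gives finite-sample guarantees, but gives up the exact calculations that the normal model allows. In both approaches each procedure needs its own analysis.

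We instead transform the data. Strong approximation (Komlós, Major, and Tusnády 1975) couples a random walk to a Brownian motion, but the coupling depends on the unknown distribution. Transformations that do not depend on the unknown parameter are studied in the comparison of experiments (Le Cam 1964, Nussbaum 1996). The closest work there is that of Lou, Bresler, and Pananjady (2024), who use signed kernels and rejection sampling to convert location families with known noise laws into normal and other families. Such conversions are usually approximate, and their errors accumulate over batches and systems.

Exact transformations are the subject of Bernoulli factories (Asmussen, Glynn, and Thorisson 1992, Keane and O'Brien 1994, Nacu and Peres 2005). In the same spirit, Huber (2017) estimates a Bernoulli mean with a relative error whose law is known exactly. These methods accept output in $[0,1]$ once each observation has been rounded at random to 0 or 1. Rounding, however, replaces the variance $\sigma^2$ by $\mu(1-\mu)$, which can be larger by any factor.

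In this paper we develop the *Normalizing Procedure* (NP). Given a preliminary estimate of the mean and a bound on the variance, it turns suitably bounded output into exactly normal variables, at a cost arbitrarily close to the central-limit cost (Theorem 1). The noise need only be a martingale difference sequence, so there is no parametric model and no independence assumption. With a pilot stage and truncation, the NP transfers every normal-theory procedure to the two output models of § 2 (Theorem 2). One of them includes steady-state simulation by the regenerative method. The transfer adds a failure probability $\beta$, a bias $b$ if the output is unbounded, and a start-up cost. Both models assume some knowledge of the tails, without which no finite-sample inference on a mean is possible (Bahadur and Savage 1956). We know of no earlier transfer with these properties.

Three devices are borrowed. The product $\prod_j(1+\mathrm i\xi g_j)$ comes from McLeish's (1974) proof of the martingale central limit theorem. Recursive calls, justified by a martingale that depends on the unknown parameter, appear in Huber (2016). Poisson coins for exponential probabilities are standard in exact simulation (Beskos, Papaspiliopoulos, and Roberts 2006).

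§ 2 sets out the models. § 3.1 describes the NP, § 3.2 proves its guarantee, § 3.3 gives its correction rule, and § 3.4 chooses its parameters. § 4 applies it to selection and proves lower bounds on the start-up cost, and § 5 concludes.

## 2 PROBLEM FORMULATION

There are $k$ independent systems. System $i$ emits pairs $(Y_{ij},T_{ij})$, $j=1,2,\ldots$, which are read in order. Reading a pair costs $T_{ij}\ge0$ units of simulation. In a terminating simulation, $T_{ij}=1$ and $Y_{ij}$ is the output of a replication. In a regenerative simulation, $T_{ij}$ is the length of a cycle and $Y_{ij}$ is the reward earned in it (Crane and Iglehart 1975). We consider two models.

**Model I (bounded, dependent output).** Here $T_{ij}=1$ and $Y_{ij}\in[0,1]$. Given the earlier output of System $i$, $Y_{ij}$ has mean $\mu_i$ and variance at most $\sigma_i^2$, where $\sigma_i^2$ is known. Its conditional law may otherwise depend on the past in any way.

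**Model II (replications or cycles with unknown variance).** The pairs of each system are i.i.d., with $\mathbb E T_{ij}\ge1$. For a known, finite, nonincreasing function $\omega$ with $\omega(x)\to0$ as $x\to\infty$, the variable $W=|Y_{ij}|+T_{ij}$ satisfies
$$\mathbb E[W^2;\,W>x]\le\omega(x),\qquad x\ge0.$$
The mean and the variance parameter, both unknown, are
$$\mu_i=\frac{\mathbb E Y_{ij}}{\mathbb E T_{ij}},\qquad \sigma_i^2=\frac{\mathbb E(Y_{ij}-\mu_iT_{ij})^2}{\mathbb E T_{ij}}.$$
A known bound on $\mathbb EW^p$ for any $p>2$ provides such an $\omega$.

We call the output *bounded* in Model I, and in Model II when $\omega(x)=0$ for some $x$.

A *normal procedure* $\Pi$ is any sequential, possibly randomized, rule that requests samples from the systems, decides when to stop, and selects an index $I^*$. It is designed for independent $\mathcal N(\mu_i,u_i)$ samples, where the nominal variances $u_i>0$ are chosen by the user. Let $n_i$ be the number of samples it requests from System $i$. We write $\mathbb P^{\mathcal N}_\mu$ and $\mathbb E^{\mathcal N}_\mu$ for probability and expectation under this normal model. The procedure is $(\delta,\alpha)$-*PAC* if, for all $\mu\in\mathbb R^k$,
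$$\mathbb P^{\mathcal N}_\mu\Big(\Pi\text{ stops and }\mu_{I^*}\ge\max_i\mu_i-\delta\Big)\ge1-\alpha .$$

Our aim is to supply $\Pi$ with the samples it expects, using only raw output and independent auxiliary random numbers. Only simulation is counted as cost.

## 3 THE NORMALIZING PROCEDURE

This section concerns one system, so we drop the index $i$. Let $\varphi_u$ be the $\mathcal N(0,u)$ density and let $\varphi=\varphi_1$. The letter $C$ denotes universal constants that may change from line to line.

### 3.1 The Procedure

The inputs are a center $m$, a scale $s>0$, a variance bound $v>0$ and an accuracy $\varepsilon\in(0,1/10]$. The pairs are adapted to a filtration $(\mathcal F_j)$, with $T_j\ge0$ and $\sum_jT_j=\infty$ almost surely. We assume that
$$\mathbb E[Y_j-\mu T_j\mid\mathcal F_{j-1}]=0,\qquad \mathbb E[(Y_j-\mu T_j)^2\mid\mathcal F_{j-1}]\le v\,\mathbb E[T_j\mid\mathcal F_{j-1}], \tag{1}$$
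and that, for a small number $\kappa$ specified in Theorem 1,
$$|\mu-m|\le s,\qquad |Y_j-mT_j|\le\frac{\kappa v}{s},\qquad T_j\le\frac{\kappa v}{s^2}. \tag{2}$$

Let $\theta=(\mu-m)/s\in[-1,1]$. The NP is to return $Z\sim\mathcal N(\theta,1)$, so that $m+sZ\sim\mathcal N(\mu,s^2)$. It may call itself with the same inputs, and every call reads new pairs.

**Normalizing Procedure**

1. **Setup.** Let $\Lambda=v/((1-\varepsilon)s^2)$. Take the universal constant $L\ge1$ from § 3.3, and $\rho\in(0,1)$ and $R>0$ from § 3.4. Let $w(z)=\rho$ for $|z|\le R$ and $w(z)=1$ otherwise. Define
$$q(z)=2w(z)\varphi(z)e^{L|z|+L^2/2},\qquad\gamma=\int q(z)\,dz,\qquad\Gamma=1-\rho+\gamma .$$

2. **Sampling.** Begin a round by reading new pairs, numbered $1,2,\ldots$ within the round. Let $a_j=(Y_j-mT_j)/(s\Lambda)$ and $t_j=T_j/\Lambda$, and keep track of
$$A_n=\sum_{j\le n}a_j,\qquad Q_n=\sum_{j\le n}a_j^2,\qquad \tau_n=\sum_{j\le n}t_j,\qquad r_n=(1-\tau_n)_+ .$$

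3. **Stopping Rule.** Stop reading at the first index $\nu$ for which
$$\tau_\nu\ge1\quad\text{or}\quad Q_\nu\ge(1-\varepsilon)\tau_\nu+\varepsilon/2 . \tag{3}$$
With probability $(1-\rho)/\Gamma$ go to Step 4. With the remaining probability go to Step 5.

4. **Main Proposal.** If $r_\nu>0$, call the NP twice and let $\bar Z$ be the average of the results. If $r_\nu=0$, let $\bar Z=0$. Draw $U\sim\mathcal N(0,1)$ and put
$$z=A_\nu+r_\nu\bar Z+(1-Q_\nu-r_\nu^2/2)^{1/2}\,U .$$
Return $z$ if $|z|\le R$. If not, begin a new round at Step 2.

5. **Correction.** Draw $z$ from the density $q/\gamma$ and run Algorithm 1 of § 3.3, which makes further calls to the NP. Return $z$ if it accepts. If not, begin a new round at Step 2.

In a typical run there is one round, $r_\nu=0$, and Step 4 returns a standardized batch mean plus normal noise. Everything else happens rarely and serves to cancel the error of the normal approximation.

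To describe that error, take a complex number $\zeta$, which stands for a candidate value of $\theta$. Let $g_j(\zeta)=a_j-\zeta t_j$ and define
$$K_n(z;\zeta)=\frac1{2\pi}\int_{\mathbb R} e^{-\mathrm i\xi(z-\zeta)-\xi^2/2}\prod_{j\le n}\big(1+\mathrm i\xi g_j(\zeta)\big)\,d\xi,\qquad M_n(z;\zeta)=\varphi_{1-Q_n}(z-A_n-r_n\zeta). \tag{4}$$
At $\zeta=\theta$, the sequence $K_n$ is a martingale that starts at the target density $\varphi(z-\theta)$. We cannot sample from $K_\nu$, because it depends on $\theta$ and may be negative. It is, however, uniformly close to $M_\nu$, the density of the proposal in Step 4.

We therefore hold back a fraction $\rho$ of the target density and let it absorb the difference. Put
$$h(z;\zeta)=\frac{1-\rho}{\rho}\cdot\frac{K_\nu(z;\zeta)-M_\nu(z;\zeta)}{\varphi(z-\zeta)}\,\mathbf 1\{|z|\le R\}.$$
This is an entire function of $\zeta$, and it is known once the pairs of the round have been read. Algorithm 1 accepts with probability
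$$\pi(z)=\frac{w(z)\varphi(z-\theta)\,(1+h(z;\theta))}{q(z)}=e^{\theta z-L|z|}\cdot e^{-(\theta^2+L^2)/2}\cdot\frac{1+h(z;\theta)}2 . \tag{5}$$
To do so without knowing $\theta$, it needs exact $\mathcal N(\theta,1)$ variables, which it obtains from the NP itself. The calls are rare enough for the recursion to die out.

### 3.2 Probabilistic Guarantee

By "the past" we mean everything read or generated so far. The number of pairs read is a randomized stopping time, so the next pair always satisfies (1) given the past.

**Theorem 1** *There is a universal constant $c\in(0,1)$ with the following property. Let $\varepsilon\in(0,1/10]$ and $\kappa=c\varepsilon^5$. Suppose that $\sum_jT_j=\infty$ almost surely and that (1) and (2) hold. Then the NP terminates almost surely. Given the past at the time it is called, its output has exactly the law $\mathcal N(\theta,1)$. Its conditional expected cost, including all recursive calls, is at most*
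$$(1+10\varepsilon)\,v/s^2 .$$
*In particular, successive calls give i.i.d. normal variables.*

The proof uses four facts, which are established in § 3.3 and § 3.4 without using the theorem.

- **(F1)** The square root in Step 4 is real, and for $n\le\nu$, $|K_n(z;\theta)|$ is bounded by a constant depending only on $\varepsilon$.
- **(F2)** Given the past at the start of a round, $\mathbb P(r_\nu>0)\le\varepsilon/2$.
- **(F3)** If its calls return independent $\mathcal N(\theta,1)$ variables, Algorithm 1 accepts with probability (5). It makes at most $C_0(1+|z|)$ calls in expectation, where $C_0\ge1$ is universal.
- **(F4)** $C_0\int(1+|z|)q(z)\,dz\le\varepsilon$.

*Proof of Theorem 1.* Since $w\ge\rho$, we have $\gamma\ge2\rho$. Together with (F4) this gives $1\le\Gamma\le1+\varepsilon$.

Suppose first that each recursive call is answered by some routine whose output, given the past, is $\mathcal N(\theta,1)$. Condition on the past at the start of a round. We have $g_j(\theta)=(Y_j-\mu T_j)/(s\Lambda)$, so (1) becomes
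$$\mathbb E[g_j(\theta)\mid\text{past}]=0,\qquad \mathbb E[g_j(\theta)^2\mid\text{past}]\le(1-\varepsilon)\,\mathbb E[t_j\mid\text{past}]. \tag{6}$$
By (4), $K_n(z;\theta)-K_{n-1}(z;\theta)$ is $g_n(\theta)$ times a bounded function of the first $n-1$ pairs. Thus $K_n(z;\theta)$ is a martingale. The index $\nu$ is finite because $\sum_jT_j=\infty$. By (F1) and optional stopping,
$$\mathbb E K_\nu(z;\theta)=\varphi(z-\theta)\quad\text{for every } z. \tag{7}$$

Given the pairs read in Step 2, the proposal in Step 4 has density $M_\nu(z;\theta)$. By (F3), the round therefore returns a value with subprobability density
$$\frac{(1-\rho)M_\nu(z;\theta)\mathbf 1\{|z|\le R\}+q(z)\pi(z)}{\Gamma}=\frac1\Gamma\begin{cases}(1-\rho)K_\nu(z;\theta)+\rho\,\varphi(z-\theta),&|z|\le R,\\ \varphi(z-\theta),&|z|>R.\end{cases}$$
By (7), the expectation of this expression is $\varphi(z-\theta)/\Gamma$, whatever happened before the round. Hence the number of rounds is geometric with mean $\Gamma$, and the returned value is $\mathcal N(\theta,1)$.

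By (F2)–(F4), a round makes at most $2(\varepsilon/2)+\varepsilon/\Gamma\le2\varepsilon$ calls in expectation. All the rounds together make at most $2\varepsilon\Gamma\le3\varepsilon$. By (2), $t_j\le\kappa$, so Step 2 costs at most $(1+\kappa)\Lambda$ in each round.

We now close the recursion. Let $\mathrm{NP}_0$ be an oracle that returns a fresh $\mathcal N(\theta,1)$ variable at no cost. For $d\ge1$, let $\mathrm{NP}_d$ be the NP with its direct calls answered by $\mathrm{NP}_{d-1}$. Whether a call is made is determined by the past. Induction on $d$ therefore shows that, given the past, $\mathrm{NP}_d$ has the following properties:

- It terminates almost surely and returns an $\mathcal N(\theta,1)$ variable.
- It consults the oracle at most $(3\varepsilon)^d$ times in expectation.
- Its expected cost is at most $\Gamma(1+\kappa)\Lambda\sum_{l<d}(3\varepsilon)^l$.

Run the NP and $\mathrm{NP}_d$ on the same pairs and auxiliary random numbers. They agree until the first call at depth $d$. Let $E_d$ be the event that no such call occurs. The events $E_d$ increase, and $\mathbb P(E_d)\ge1-(3\varepsilon)^d$. On $E_d$ the two runs have the same output and the same cost.

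Letting $d\to\infty$ shows that the NP terminates almost surely with output law $\mathcal N(\theta,1)$. By monotone convergence, its expected cost is at most
$$\frac{\Gamma(1+\kappa)\Lambda}{1-3\varepsilon}\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-3\varepsilon)}\cdot\frac v{s^2}\le(1+10\varepsilon)\frac v{s^2}.\qquad\square$$

The leading term $v/s^2$ cannot be reduced. Take $s\le\kappa\sqrt v$, $m=0$, $T_j=1$, and i.i.d. outputs $\pm\sqrt v$ with mean $\mu\in[-s,s]$. These satisfy (1) and (2). Suppose that a procedure returns $\mathcal N(\theta,1)$ for all such $\mu$ and has expected cost $x$ at $\mu=0$. Wald's identity and the data-processing inequality for relative entropy give $-\frac x2\log(1-\mu^2/v)\ge\mu^2/(2s^2)$. Letting $\mu\to0$ yields $x\ge v/s^2$.

### 3.3 The Correction Rule

We first turn normal variables into a *bounded* unbiased estimator of $\theta$. Fix an infinitely differentiable, odd, $2\pi$-periodic function that equals $x$ on $[-1,1]$. Let $\sum_{j\ge1}c_j\sin(jx)$ be its Fourier series. Then $\sum_jj^2|c_j|<\infty$ and $\sum_j|c_j|\ge1$. Put $L=\sqrt e\,\sum_j|c_j|$.

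Draw $J$ with $\mathbb P(J=j)$ proportional to $|c_j|$. Let $\bar Z$ be the average of $J^2$ independent $\mathcal N(\theta,1)$ variables, and set
$$\Theta=L\,\mathrm{sgn}(c_J)\sin(J\bar Z).$$
Then $|\Theta|\le L$. Since $\mathbb E[\sin(J\bar Z)\mid J]=e^{-1/2}\sin(J\theta)$, we have $\mathbb E\Theta=\theta$ for $|\theta|\le1$. The expected number of normal variables used is the universal constant $\mathbb EJ^2$.

In the algorithm below, each occurrence of $\Theta$ is a new copy built from calls to the NP. We write $h(z;\zeta)=\sum_{l\ge0}h_l\zeta^l$.

**Algorithm 1** Correction rule

1. Perform a Poisson$(2L|z|)$ number of trials, each passing with probability $(1+\mathrm{sgn}(z)\Theta/L)/2$.
2. Perform a Poisson$(L^2)$ number of trials, each passing with probability $(1-\Theta\Theta'/L^2)/2$.
3. Draw $l\ge0$ with probability $2^{-l-1}$ and let $\hat h=2^{l+1}h_l\Theta_1\cdots\Theta_l$. Perform one trial, passing with probability $(1+\hat h)/2$.
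4. Accept if every trial has passed.

**Lemma 1** *Suppose that $|\theta|\le1$ and that $|h(z;\zeta)|\le1/2$ for all complex $|\zeta|\le2L$. Then Algorithm 1 is well defined and (F3) holds.*

*Proof.* Cauchy's estimate gives $|h_l|\le\frac12(2L)^{-l}$. Hence $|\hat h|\le1$ and $\mathbb E\hat h=h(z;\theta)$.

A Poisson$(\lambda)$ number of independent trials, each with pass probability $p$, all pass with probability $e^{-\lambda(1-p)}$. The first three steps therefore pass, independently, with probabilities equal to the three factors in (5).

The expected number of copies of $\Theta$ is $2L|z|+2L^2+1$. So we may take $C_0=(2L^2+1)\,\mathbb EJ^2$. $\square$

### 3.4 On Choosing the Parameters $\rho$, $R$ and $\kappa$

It remains to bound $h$. The next lemma holds on every sample path.

**Lemma 2** *Suppose that (2) holds and that $\kappa/\varepsilon$ is at most a sufficiently small universal constant. Then for all $n\le\nu$, all real $z$ and all complex $|\zeta|\le2L$,*
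$$1-Q_n\ge\frac{r_n}2+\frac\varepsilon3,\qquad |K_n(z;\zeta)|\le\frac C{\sqrt\varepsilon},\qquad |K_n(z;\zeta)-M_n(z;\zeta)|\le\frac{C\kappa}{\varepsilon^2}.$$

*Proof.* By (2), $|a_j|\le\kappa$ and $0\le t_j\le\kappa$. Hence $\tau_n\le1+\kappa$ and $|1-\tau_n-r_n|\le\kappa$.

The first inequality is clear for $n=0$. For $n\ge1$, rule (3) did not stop at $n-1$, so $\tau_{n-1}\le1-r_n$ and
$$Q_n\le(1-\varepsilon)(1-r_n)+\varepsilon/2+\kappa^2 .$$
Thus $1-Q_n\ge(1-\varepsilon)r_n+\varepsilon/2-\kappa^2$, which gives the first inequality.

Drop the index $n$ and write $g_j=g_j(\zeta)$. Expanding the squares and using $\sum t_j\le2$ gives
$$|g_j|\le3L\kappa,\qquad\Big|\sum g_j^2-Q\Big|\le C\kappa,\qquad\Big|\sum|g_j|^2-Q\Big|\le C\kappa . \tag{8}$$
Since $\zeta+\sum g_j=A+(1-\tau)\zeta$, the quantities $2\pi K$ and $2\pi M$ are the integrals over $\xi\in\mathbb R$ of
$$I_K=e^{-\mathrm i\xi(z-A-(1-\tau)\zeta)-\xi^2/2}\prod_j(1+\mathrm i\xi g_j)e^{-\mathrm i\xi g_j},\qquad I_M=e^{-\mathrm i\xi(z-A-r\zeta)-(1-Q)\xi^2/2}.$$

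For complex $x$ we have $|1+x|^2=1+2\,\mathrm{Re}\,x+|x|^2$, so $|(1+x)e^{-x}|\le e^{|x|^2/2}$. Using (8) and the first inequality,
$$\begin{aligned}\log\max(|I_K|,|I_M|)&\le2L|\xi|(r+\kappa)-\Big(\frac r2+\frac\varepsilon3-C\kappa\Big)\frac{\xi^2}2\\&\le(r+\kappa)\Big(2L|\xi|-\frac{\xi^2}4\Big)-\frac{\varepsilon\xi^2}8\;\le\;8L^2-\frac{\varepsilon\xi^2}8 .\end{aligned} \tag{9}$$
Integrating over $\xi$ proves the second inequality.

If $|\xi|\le1/(6L\kappa)$, then $|\xi g_j|\le1/2$ for all $j$. For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Hence $I_K=I_Me^{\Delta}$, where
$$|\Delta|\le2L\kappa|\xi|+\frac{\xi^2}2\Big|\sum g_j^2-Q\Big|+|\xi|^3\sum|g_j|^3\le C\kappa(|\xi|+|\xi|^3).$$
Because $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$, (9) yields
$$|I_K-I_M|\le C\kappa(|\xi|+|\xi|^3)e^{-\varepsilon\xi^2/8}.$$
For $|\xi|>1/(6L\kappa)$ the same bound follows directly from (9), since then $6L\kappa|\xi|>1$. Integrating proves the third inequality. $\square$

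**Proposition 1** *There are universal constants $C_1$ and $c$ such that, under (1) and (2), the choices*
$$\rho=\varepsilon/C_1,\qquad R^2=3\log(C_1/\varepsilon),\qquad\kappa=c\varepsilon^5$$
*satisfy (F1)–(F4) for every $\varepsilon\in(0,1/10]$.*

*Proof.* We have $(1+|z|)q(z)\le Cw(z)e^{-2z^2/5}$. The integral of the left side is therefore at most $C(\rho+e^{-R^2/3})=2C\varepsilon/C_1$. Fix $C_1$ large enough for (F4) to hold. We now take $c$ small.

Fact (F1) follows from Lemma 2, since $r_\nu^2\le r_\nu$.

For $|z|\le R$ and $|\zeta|\le2L$,
$$|\varphi(z-\zeta)|^{-1}\le\sqrt{2\pi}\,e^{(R+2L)^2/2}\le\sqrt{2\pi}\,e^{2R^2/3+8L^2}\le C\varepsilon^{-2}.$$
Lemma 2 then gives $|h(z;\zeta)|\le C\kappa/\varepsilon^5\le1/2$. So (F3) follows from Lemma 1.

For (F2), let $D_j=g_j(\theta)^2-(1-\varepsilon)t_j$. If $r_\nu>0$, the second condition in (3) holds. By (8) we then have $\sum_{j\le\nu}D_j\ge\varepsilon/2-C\kappa\ge\varepsilon/4$. By (6), $\mathbb E[D_j\mid\text{past}]\le0$, so the martingale $\sum_j(D_j-\mathbb E[D_j\mid\text{past}])$ is also at least $\varepsilon/4$ at time $\nu$. Its second moment at time $\nu$ is at most
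$$\mathbb E\sum_{j\le\nu}D_j^2\le\mathbb E\sum_{j\le\nu}\big(g_j(\theta)^4+t_j^2\big)\le C\kappa .$$
Chebyshev's inequality gives $\mathbb P(r_\nu>0)\le C\kappa/\varepsilon^2\le\varepsilon/2$. $\square$

## 4 APPLICATION TO SELECTION PROCEDURES

We now obtain the inputs of the NP from a pilot stage and pass its output to a normal procedure.

### 4.1 Statistical Validity and Efficiency

**Theorem 2** *Assume Model I or Model II, and let $\varepsilon\in(0,1)$, $\beta\in(0,1/2]$ and $b>0$. There is an algorithm that answers the requests of any normal procedure $\Pi$ and has the following property. For every collection of systems in the model, there are a deterministic vector $\mu'$ with $\max_i|\mu_i'-\mu_i|\le b$, and an event $G$ determined by a pilot stage with $\mathbb P(G)\ge1-\beta$, such that:*

*(a) Given $G$, the sample streams supplied to $\Pi$ are independent, and stream $i$ is exactly i.i.d. $\mathcal N(\mu_i',u_i)$.*

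*(b) The total cost, including the pilot stage, satisfies*
$$\mathbb E[\mathrm{cost}\mid G]\le\sum_{i=1}^k\frac{\sigma_i^2+\varepsilon}{u_i}\,\mathbb E^{\mathcal N}_{\mu'}[n_i]+Hk\log\frac{2k}\beta . \tag{10}$$

*In Model I, $H$ depends only on $\varepsilon$. In Model II, $H$ depends only on $\varepsilon$, $\omega$ and $b$, and $b^2H\to0$ as $b\to0$. Under a known bound on $\mathbb EW^p$ with $p>2$, we have $H=O(b^{-2/(p-1)})$. For bounded output, $\mu'=\mu$ and $H$ does not depend on $b$.*

*Proof.* We run the NP with a small accuracy parameter $\varepsilon'$, and put $\kappa=c\varepsilon'^{\,5}$. In each model we construct a deterministic $s\le1$ and a pilot stage that yields $m_i$ and $v_i$. On $G$, Theorem 1 will apply with mean $\mu_i'$, and each call to the NP will have conditional expected cost at most $(\sigma_i^2+\varepsilon)/s^2$.

*Pilot stage in Model I.* We may assume that $\sigma_i^2\le1/4$, since no variable in $[0,1]$ has larger variance. Take $\varepsilon'=\varepsilon/100$, $v_i=\sigma_i^2+\varepsilon/2$ and $s=\kappa\varepsilon/2$. Let $m_i$ be the average of the first $n_0=\lceil\log(2k/\beta)/(2s^2)\rceil$ outputs.

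By the Azuma–Hoeffding inequality, the event $G=\{|m_i-\mu_i|\le s\text{ for all }i\}$ has probability at least $1-2ke^{-2n_0s^2}\ge1-\beta$. On $G$ the remaining output satisfies (1) and (2), because $\kappa v_i/s\ge1$. Also $(1+10\varepsilon')v_i\le\sigma_i^2+\varepsilon$.

*Truncation in Model II.* Drop the indices and let $M_0=\sqrt{\omega(0)}\ge1$. Then $\mathbb EW^2\le M_0^2$, $|\mu|\le M_0$ and $\sigma^2\le M_0^4$. Here $\varepsilon'$ is chosen small in terms of $\varepsilon$ and $M_0$ only. Let $B$ be the least positive integer with
$$\frac{\omega(B)}B\le\frac{\min(b,\varepsilon')}{2M_0}. \tag{11}$$
For bounded output, take instead any $B\ge1$ with $\omega(B)=0$. Replace each pair by $(Y',T')=(Y,T)\min(1,B/W)$, which changes nothing for bounded output. Let $\mu'$ and $\sigma'^2$ be the mean and variance parameter of the truncated pairs.

We have
$$\mathbb E|Y-Y'|+\mathbb E|T-T'|=\mathbb E(W-B)_+\le\omega(B)/B .$$
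Hence $\mathbb ET'\ge(1-\varepsilon')\mathbb ET\ge1/2$ and
$$|\mu'-\mu|=\frac{|\mathbb E[(Y'-Y)-\mu(T'-T)]|}{\mathbb ET'}\le\min(b,\varepsilon').$$
Since $|Y'-\mu T'|\le|Y-\mu T|$, Minkowski's inequality gives
$$\sigma'^2\le\frac{(\sigma+\varepsilon'M_0)^2}{1-\varepsilon'}\le\sigma^2+\frac\varepsilon8 .$$

*Pilot stage in Model II.* Put $s=\kappa\varepsilon/(24M_0B)$. Use $n_0$ pairs from each system to form the sample means of $Y'$, $T'$, $Y'^2$, $Y'T'$ and $T'^2$. Bernstein's inequality states that, for i.i.d. variables bounded in absolute value by $a$ and with second moment at most $V$, the sample mean errs by more than $x$ with probability at most $2\exp(-n_0x^2/(2V+2ax))$.

For the first two variables we may take $(a,V)=(B,M_0^2)$, and for the last three $(a,V)=(B^2,B^2M_0^2)$. Fix $\lambda>0$ and take $n_0=\lceil C'B^2\log(2k/\beta)\rceil$, with $C'$ large in terms of $\lambda$ and $M_0$. With probability at least $1-\beta$, for every system the first two errors are at most $\lambda/B$ and the last three are at most $\lambda$. Call this event $G$.

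The number $\mu'$ is a smooth function of the first two expectations, and $\sigma'^2$ is a smooth function of all five. As $\mathbb ET'\ge1/2$, their derivatives within distance $1/4$ of the true values are bounded in terms of $M_0$. So for $\lambda$ small in terms of $\varepsilon$ and $M_0$, the plug-in estimates $m$ and $\hat\sigma^2$ satisfy
$$|m-\mu'|\le s,\qquad|\hat\sigma^2-\sigma'^2|\le\varepsilon/8\qquad\text{on }G .$$

Set $v=\hat\sigma^2+\varepsilon/4$. On $G$ we have $\sigma'^2+\varepsilon/8\le v\le\sigma^2+\varepsilon/2$ and $|m|\le3M_0$. Therefore
$$\max(|Y'-mT'|,\,T')\le3M_0B\le\kappa v/s\le\kappa v/s^2 .$$
So the truncated pairs read after the pilot stage satisfy (1) and (2) with mean $\mu'$, and their lengths sum to infinity.

Theorem 1 bounds the expected sum of the truncated lengths $T'$ in a call. By Wald's identity, the true expected cost is larger by the factor $\mathbb ET/\mathbb ET'\le1/(1-\varepsilon')$. For small $\varepsilon'$, a call therefore costs at most $(\sigma^2+\varepsilon)/s^2$ in expectation.

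*Supplying the samples.* Condition on any pilot outcome in $G$. By Theorem 1, successive calls for System $i$ give i.i.d. variables $V_{il}=m_i+sZ_{il}\sim\mathcal N(\mu_i',s^2)$, and these sequences are independent across systems. Define
$$S_i(l/s^2)=(V_{i1}+\cdots+V_{il})/s^2,\qquad l=0,1,2,\ldots,$$
and interpolate by independent Brownian bridges. The law of a bridge does not involve the drift, so this can be done without knowing $\mu'$. Then $S_i$ is a Brownian motion with drift $\mu_i'$ and unit variance.

Answer the $n$th request for System $i$ with $u_i[S_i(n/u_i)-S_i((n-1)/u_i)]$, calling the NP only when needed. These answers are i.i.d. $\mathcal N(\mu_i',u_i)$, which proves (a).

System $i$ needs $\lceil n_is^2/u_i\rceil$ calls, and whether a call is made is determined by the past. Their total expected cost is therefore at most
$$(\sigma_i^2+\varepsilon)\big(\mathbb E^{\mathcal N}_{\mu'}[n_i]/u_i+s^{-2}\big).$$
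The pilot stage costs $kn_0$ in Model I. In Model II its expected cost given $G$ is at most $2kn_0M_0$. This proves (10), with $H=O(\varepsilon^{-12})$ in Model I, and with $H=C''B^2$ in Model II for some $C''$ depending only on $\varepsilon$ and $M_0$.

Finally, fix $x>0$. Since $\omega\to0$, the integer $\lceil x/b\rceil$ satisfies (11) for all small $b$. Hence $bB\to0$, and so $b^2H\to0$. Under a $p$th moment bound we may take $\omega(x)=O(x^{2-p})$, which gives $B=O(b^{-1/(p-1)})$. $\square$

**Corollary 1** *Under the assumptions of Theorem 2, let $\Pi$ be $(\delta,\alpha)$-PAC for normal samples. With probability at least $(1-\alpha)(1-\beta)$, the converted procedure stops and selects a system with*
$$\mu_{I^*}\ge\max_i\mu_i-\delta-2b .$$
*For bounded output the term $2b$ can be omitted, and the probability of every event concerning the run of $\Pi$ is within $\beta$ of its value under $\mathbb P_\mu^{\mathcal N}$.*

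*Proof.* Given $G$, the run of $\Pi$ has law $\mathbb P^{\mathcal N}_{\mu'}$. A system within $\delta$ of the best under $\mu'$ is within $\delta+2b$ of the best under $\mu$. For bounded output, $\mu'=\mu$. $\square$

The last statement works in both directions. For bounded output, a guarantee that is tight under normality remains tight to within $\beta$.

To interpret (10), suppose that the variances are known and positive, as the EP assumes, and take $u_i=\sigma_i^2$. The first term is then $\sum_i(1+\varepsilon/\sigma_i^2)\,\mathbb E^{\mathcal N}_{\mu'}[n_i]$, which is the normal-theory sample size at $\mu'$ up to a factor as close to one as desired. If the variances are unknown, as Model II allows, one can run a known-variance procedure with $u_i=1$. Each system is then simulated at a rate matched to its own variance.

With $b=\varepsilon\delta$, the second term is $o(\delta^{-2})\cdot k\log(2k/\beta)$ as $\delta\to0$, uniformly in $k$. For fixed $\beta$, it is thus negligible, uniformly in $k\ge2$, against a sample size of order $k\delta^{-2}\log k$. Against a sample size of order $k\delta^{-2}$, it is negligible when $\delta^2H\log k\to0$.

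Outside $G$ we make no claim, and the recursion may fail to terminate. If a bound on the right side of (10) is known, aborting at $1/\beta$ times that bound caps the cost. By Markov's inequality this adds at most $\beta$ to the error probability.

### 4.2 Lower Bounds on the Start-up Cost

Two features of Theorem 2 cannot be removed. Consider one system with i.i.d. outputs and $T_j=1$. A *$(\beta,b)$-converter* for a class of laws is a randomized sequential algorithm with the following property. For each law in the class, there are a number $\mu'$ within $b$ of the mean and an event $G$ of probability at least $1-\beta$, given which the algorithm emits an infinite i.i.d. $\mathcal N(\mu',1)$ sequence. Let $N_n$ be the number of outputs it reads in order to emit $n$ samples.

**Proposition 2** *Let $0<\beta\le1/10$, $0<\varepsilon\le1/200$ and $H_0\ge0$. Suppose that, when the output is identically zero, a $(\beta,b)$-converter satisfies $\mathbb E[N_n\mid G]\le\varepsilon n+H_0$ for all $n$.*

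*(a) If the class consists of all laws on $[0,1]$ and $b=0$, then $H_0\ge\frac14\log(1/\beta)-1$.*

*(b) If the class consists of all laws with second moment at most 1 and $0<b\le1/4$, then $H_0\ge1/(100b^2)$.*

*Proof.* Let $\mathbb P_0$ refer to zero output, and put $x=\varepsilon n+H_0$.

(a) Let $n=\lceil8\log(1/\beta)\rceil$. Let $E$ be the event that $N_n\le4x$ and that the first $n$ samples have average at most 0. Markov's inequality gives $\mathbb P_0(E)\ge0.9(1/2-1/4)>1/5$.

Let $\mathbb P_1$ refer to fair coin flips in $\{0,1\}$. The first $\lfloor4x\rfloor$ flips are all zero with probability at least $e^{-3x}$. Hence
$$e^{-3x}/5\le\mathbb P_1(E)\le\beta+e^{-n/8}\le2\beta .$$
Thus $x\ge\frac13\log(1/(10\beta))$. Subtracting $\varepsilon n\le(8\log(1/\beta)+1)/200$ proves the claim.

(b) Let $\mathbb P_1$ refer to output equal to $1/(4b)$ with probability $16b^2$, and to zero otherwise. Its mean is $4b$ and its second moment is 1. The emitted means under the two laws therefore satisfy $\mu_1'-\mu_0'\ge2b$.

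Let $n=\lceil b^{-2}\rceil$, and let $E$ be the event that $n$ samples are emitted and their average is at most $\mu_0'$. Use the same auxiliary random numbers under both laws. The two runs agree until a nonzero output is read, so
$$0.45-16b^2x\le\mathbb P_0(E\cap G)-16b^2\,\mathbb E_0[N_n;G]\le\mathbb P_1(E)\le\beta+\Phi(-2)\le0.123,$$
where $\Phi$ is the standard normal distribution function. Since $16b^2\varepsilon n\le0.16$, we obtain $16b^2H_0\ge0.16$. $\square$

Part (a) shows that conversion at the variance rate needs a positive failure probability, and that the start-up cost must grow like $\log(1/\beta)$. Part (b) shows that the conclusion $b^2H\to0$ fails if uniform square integrability is weakened to a bound on the second moment.

## 5 CONCLUSIONS

We have shown that the normal samples assumed by R&S procedures can be manufactured from bounded martingale output with a known variance bound. They can also be manufactured from replications or regenerative cycles under a known uniform square-integrability bound. Given a successful pilot stage, the samples are exactly normal, and their long-run cost is within an arbitrarily small margin of the central-limit cost. In these models, any guarantee proved for independent normal samples with known variances carries over, up to the failure probability $\beta$ and the bias $b$.

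The results are theoretical, and we report no experiments. The condition $\kappa=c\varepsilon^5$ makes the start-up constant very large, so practical use would require a sharper analysis of the correction step. We have also treated the systems as independent. A version that preserves the benefit of common random numbers, with a start-up cost that grows slowly in $k$, remains to be found.

## REFERENCES

Asmussen, S., P. W. Glynn, and H. Thorisson. 1992. "Stationarity detection in the initial transient problem". *ACM Transactions on Modeling and Computer Simulation* 2 (2): 130–157.

Bahadur, R. R., and L. J. Savage. 1956. "The nonexistence of certain statistical procedures in nonparametric problems". *The Annals of Mathematical Statistics* 27 (4): 1115–1122.

Bechhofer, R. E. 1954. "A single-sample multiple decision procedure for ranking means of normal populations with known variances". *The Annals of Mathematical Statistics* 25 (1): 16–39.

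Beskos, A., O. Papaspiliopoulos, and G. O. Roberts. 2006. "Retrospective exact simulation of diffusion sample paths with applications". *Bernoulli* 12 (6): 1077–1098.

Crane, M. A., and D. L. Iglehart. 1975. "Simulating stable stochastic systems: III. Regenerative processes and discrete-event simulations". *Operations Research* 23 (1): 33–45.

Even-Dar, E., S. Mannor, and Y. Mansour. 2002. "PAC bounds for multi-armed bandit and Markov decision processes". In *International Conference on Computational Learning Theory*, 255–270. Springer.

Frazier, P. I. 2014. "A fully sequential elimination procedure for indifference-zone ranking and selection with tight bounds on probability of correct selection". *Operations Research* 62 (4): 926–942.

Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2021. "Time-uniform, nonparametric, nonasymptotic confidence sequences". *The Annals of Statistics* 49 (2): 1055–1080.

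Huber, M. 2016. "Nearly optimal Bernoulli factories for linear functions". *Combinatorics, Probability and Computing* 25 (4): 577–591.

Huber, M. 2017. "A Bernoulli mean estimate with known relative error distribution". *Random Structures & Algorithms* 50 (2): 173–182.

Jamieson, K., M. Malloy, R. Nowak, and S. Bubeck. 2014. "lil' UCB: An optimal exploration algorithm for multi-armed bandits". In *Conference on Learning Theory*, 423–439.

Keane, M. S., and G. L. O'Brien. 1994. "A Bernoulli factory". *ACM Transactions on Modeling and Computer Simulation* 4 (2): 213–219.

Kim, S.-H., and B. L. Nelson. 2001. "A fully sequential procedure for indifference-zone selection in simulation". *ACM Transactions on Modeling and Computer Simulation* 11 (3): 251–273.

Kim, S.-H., and B. L. Nelson. 2006. "On the asymptotic validity of fully sequential selection procedures for steady-state simulation". *Operations Research* 54 (3): 475–488.

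Komlós, J., P. Major, and G. Tusnády. 1975. "An approximation of partial sums of independent RV's, and the sample DF. I". *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32: 111–131.

Le Cam, L. 1964. "Sufficiency and approximate sufficiency". *The Annals of Mathematical Statistics* 35 (4): 1419–1455.

Lou, M., G. Bresler, and A. Pananjady. 2024. "Computationally efficient reductions between some statistical models". arXiv:2402.07717.

Ma, S., and S. G. Henderson. 2017. "An efficient fully sequential selection procedure guaranteeing probably approximately correct selection". In *Proceedings of the 2017 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

McLeish, D. L. 1974. "Dependent central limit theorems and invariance principles". *The Annals of Probability* 2 (4): 620–628.

Nacu, Ş., and Y. Peres. 2005. "Fast simulation of new coins from old". *The Annals of Applied Probability* 15 (1A): 93–115.

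Nussbaum, M. 1996. "Asymptotic equivalence of density estimation and Gaussian white noise". *The Annals of Statistics* 24 (6): 2399–2430.

Paulson, E. 1964. "A sequential procedure for selecting the population with the largest mean from k normal populations". *The Annals of Mathematical Statistics* 35 (1): 174–180.

Toscano-Palmerin, S., and P. I. Frazier. 2015. "Asymptotic validity of the Bayes-inspired indifference zone procedure: The non-normal known variance case". arXiv:1508.07720.
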